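# A SQUARE-ROOT LIMIT FOR DETERMINISTIC ITERATIVE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A norm is to be minimized subject to linear constraints which are accessible only through linear structural analyses. Let $D$ be its Banach–Mazur distance from a Euclidean norm. For every norm, the best approximation factor which a deterministic procedure can guarantee with $T$ analyses is shown to lie between $D/(80(T+1)^2)$ and $1+2D/T$. The upper bound uses a single stiffness matrix with varying initial strains. Examples show that each bound is attained up to an absolute constant. Redesign of the stiffness can therefore reduce the number of analyses needed for a factor of two at most to the order of its square root, and for an explicit family of norms it does so.

**Introduction.** The subject of this note is the number of structural analyses which an iterative design procedure must perform before it can guarantee a nearly optimal design.

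Spillers and Al-Banna [1] minimize a convex, homogeneous weight $t(F)$ subject to equilibrium by alternating a linear analysis with a redesign of the stiffness matrix. Their monotonicity theorem is global when the Hessian $H$ of $t^2$ is constant. For other $t$ it is local, and they conjecture an inequality which would make it global. When $H$ is constant, $t$ is a Euclidean norm and their first analysis is already optimal. The question taken up here is how much of this performance can be retained for other objective functions when their redesign rule is replaced by the best possible one.

The results concern norms, so that $t(-F)=t(F)$, and deterministic procedures which learn about the constraints only through analyses. The governing quantity is the Banach–Mazur distance $D$ from $t$ to the norms with constant $H$. For a design of at most twice the optimal weight, the following will be shown.

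1) Every norm requires at least $\sqrt D/13-1$ analyses. On the other hand, $\lceil 2D\rceil$ analyses suffice with no redesign at all, provided that initial strains may be varied.

2) For every $D$ there is a norm which requires at least $(D-1)/8-1$ analyses. Here redesign gains at most a constant factor.

3) For arbitrarily large $D$ there is a norm for which $96\sqrt D$ steps of an explicit resizing rule suffice, while any fixed stiffness requires at least $(D-1)/46-1$ analyses.

An analysis is a weighted least-squares solve, and the closest earlier work counts such solves for particular norms in $n$ variables. Following Christiano et al. [2], Ene and Vladu [3] reach constant accuracy for $\ell_1$ (the truss) and $\ell_\infty$ with about $n^{1/3}$ solves. The exponent $(p-2)/(3p-2)$ is obtained for $\ell_p$, $p>2$, in [4, 5]. A lower bound for $\ell_p$ is given in [6], but it concerns interior-point methods. The lower bounds of [7, 8, 9] allow general algorithms but count matrix–vector products, whereas one analysis solves an entire linear system with a matrix of the designer's choice. The lower bound in 1) holds against this stronger operation, and for each individual norm. No earlier bound of this kind is known to the present writer.

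The proof uses the resisting-oracle method [7] with a chain of vectors chosen orthogonally to the queries, as in Kornowski and Shamir [8]. The additional steps are to fit each link of the chain to the current stiffness and to construct the links from the contact points of an arbitrary norm. The upper bound in 1) is a routine application of an accelerated gradient method.

**Iterative design.** As in [1], the problem is to

$$\text{minimize } t(F)\quad\text{subject to}\quad \tilde NF=P, \tag{1}$$

where the tilde denotes transposition, $N$ is an $n\times m$ matrix of rank $m$, and $P\ne0$. The function $t$ is a norm on $\mathbb R^n$, its dual norm is $t^*(y)=\max\{y\cdot F:t(F)\le1\}$, and the optimal value is written $w$. The Euclidean length is $|x|$, and $|x|_Q^2=x\cdot Qx$ for a symmetric positive definite $Q$. The distance $D=D(t)$ is the least number for which

$$|x|_Q\le t(x)\le D|x|_Q\quad\text{for all }x \tag{2}$$

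holds with some $Q$. Thus $D=1$ exactly when $t^2$ is quadratic.

In an *analysis*, the designer chooses a symmetric positive definite stiffness $K$, an initial strain $e$ and a load $P'$. With $Q=K^{-1}$, the result is the unique solution $(F,\delta)$ of

$$\tilde NF=P',\qquad QF+e=N\delta. \tag{3}$$

Equivalently, $F$ minimizes $\frac12|F|_Q^2+e\cdot F$ subject to $\tilde NF=P'$. Eq. (9) of [1] is the case $e=0$, $P'=P$.

A *procedure* is given $t$, $m$ and $P$. It chooses each analysis as an arbitrary deterministic function of the earlier results, and finally returns a design $F$. It has no other access to $N$, and all other computation is free. The procedure has *guarantee* $\rho$ if, for all $N$ and $P$, its design is feasible and satisfies $t(F)\le\rho w$. The infimum of the guarantees of procedures with at most $T\ge1$ analyses is written $\rho(t,T)$. Both $\rho(t,T)$ and $D$ are unchanged by an invertible linear change of the variable $F$.

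The algorithm of [1], its separable variant, and versions of either with damping or line searches all give procedures in this sense.

**Bounds for an arbitrary norm.** The lower bound rests on three lemmas. The first constructs two structures which a given procedure cannot tell apart. The other two supply the vectors needed in that construction. Throughout,

$$k=10T+3.$$

LEMMA 1. (A chain.) *Let $n\ge k$ and $\gamma>0$. Suppose that a rule is available which, in each round $j=0,\dots,T$, is shown a stiffness $K_j=Q_j^{-1}$ and a subspace $Z_j$ of codimension less than $k$, and selects*

$$b_j,y_j\in Z_j\quad\text{with}\quad b_j\cdot y_j=0,\qquad |b_j|_{Q_j}|y_j|_{K_j}\ge\gamma. \tag{4}$$

*Then any procedure with $T$ analyses can be run against the rule in such a way that its guarantee is at least*

$$\frac{\gamma}{2\,t\big(\sum_j b_j\big)\,t^*\big(\sum_j y_j\big)}. \tag{5}$$

*In this run $K_0=I$, the matrices $K_1,\dots,K_T$ are those which the procedure uses on an actual problem (1), and $Z_j$ is orthogonal to all $b_i,y_i$ with $i<j$.*

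*Proof.* Whenever $b_j,y_j$ have been selected, put

$$a_j=\gamma\,\frac{K_jy_j}{|y_j|_{K_j}^2}+\theta_jb_j,\qquad \alpha_j=b_j+a_j,\qquad\beta_j=b_j-a_j.$$

By Eq. (4), the two terms of $a_j$ are $Q_j$-orthogonal, and the first has $Q_j$-length at most $|b_j|_{Q_j}$. Hence $\theta_j$ can be chosen so that $|a_j|_{Q_j}=|b_j|_{Q_j}$. Then

$$\alpha_j\cdot Q_j\beta_j=0,\qquad y_j\cdot\alpha_j=\gamma,\qquad y_j\cdot\beta_j=-\gamma. \tag{6}$$

Let $U_j$ be the span of the links $\alpha_{i-1}+\beta_i$, $1\le i\le j$. These will be states of self-stress.

Take $m=2T+2$. A subspace $V\subset\mathbb R^n$, which will lie in the range of $N$, is built up together with a linear isometry $J$ from $V$ into $\mathbb R^m$. After round $j$ it will satisfy

$$\dim V\le2j+1,\qquad V\perp U_j,\qquad V\perp\alpha_j. \tag{7}$$

In round 0 take $K_0=I$ and $Z_0=\mathbb R^n$. Let $V$ be the span of $\beta_0$, which is nonzero by Eq. (6). Choose any isometry $J$, and give the procedure the load $P=J\beta_0$. Eq. (7) follows from Eq. (6).

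In round $j\ge1$ let the procedure ask for the analysis $(K_j,e,P')$. Let $X$ be the span of all $a_i,b_i$ with $i<j$. If $P'\notin JV$, add to $V$ a unit vector orthogonal to $V+X$, and extend $J$ isometrically so that $P'\in JV$. This preserves the orthogonality relations of the preceding round. Put $f=J^{-1}P'$ and

$$W=V+Q_jX+\operatorname{span}\{Q_jf+e,\ y_0,\dots,y_{j-1}\},\qquad Z_j=(W+K_jW)^\perp.$$

Since $\dim W\le5j+1$, the codimension of $Z_j$ is less than $k$. Since $K_jW\supset X$, the subspace $Z_j$ is orthogonal to $X$ as well as to the earlier $y_i$. The rule now selects $b_j,y_j$. Both $b_j$ and $K_jy_j$ are orthogonal to $W$, and therefore so are $\alpha_j$ and $\beta_j$.

Let $F_j$ minimize $\frac12|F|_{Q_j}^2+e\cdot F$ over $f+U_j$, and put $\Delta_j=Q_jF_j+e$. Then $\Delta_j\perp U_j$. Moreover $F_j-f\in X+\mathbb R\beta_j$, so that

$$\alpha_j\cdot\Delta_j=\alpha_j\cdot(Q_jf+e)+\alpha_j\cdot Q_j(F_j-f)=0$$

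by Eq. (6) and $\alpha_j\perp W$. The current $V$ is orthogonal to $U_{j-1}$, $\alpha_{j-1}$, $\beta_j$ and $\alpha_j$. Thus Eq. (7) holds after $\Delta_j$ is added to $V$. Extend $J$ isometrically and report $(F_j,J\Delta_j)$ as the result of the analysis.

After round $T$, consider any $m$-dimensional subspace $G$ with $V\subset G\subset U_T^\perp$. Extend $J$ to an isometry of $G$ onto $\mathbb R^m$, and let $N$ be its inverse. Then $\tilde N$ is the orthogonal projection onto $G$ followed by $J$. Every reported result therefore satisfies Eq. (3) for this $N$, and the feasible set of (1) is $\beta_0+G^\perp$. Two choices of $G$ will be compared.

First let $Y=\sum_jy_j$. For $i\ne j$, the construction makes $y_i$ orthogonal to $\alpha_j$ and $\beta_j$. Hence $Y\cdot\alpha_j=\gamma$ and $Y\cdot\beta_j=-\gamma$ for every $j$, and $Y\perp U_T$. Since $\dim V<m$, one may choose $G$ to contain $Y$. Every feasible $F$ then has $Y\cdot F=-\gamma$, so that $t(F)\ge\gamma/t^*(Y)$.

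Second, by Eq. (7) and $n-T-1\ge m$, one may choose $G$ orthogonal to $\alpha_T$. Then

$$\beta_0+\sum_{j=1}^T(\alpha_{j-1}+\beta_j)+\alpha_T=2\sum_{j=0}^Tb_j$$

is feasible, and the optimal weight is at most $2t(\sum_jb_j)$.

The procedure returns the same design for the two structures. That design is feasible for the first, so its weight is at least $\gamma/t^*(Y)$. Comparison with the optimum of the second gives (5). ∎

The first assertion of the next lemma is the known contact-point condition for an ellipsoid which realizes $D$. It goes back to Ader [10]; see [11] for general $n$. The short proof is included.

LEMMA 2. *After a linear change of variables there are random vectors $x,y$, each taking finitely many values, such that $t(x)\le1$, $t^*(y)\le1$ and*

$$\mathbb E\,x\tilde x=\mathbb E\,y\tilde y=\Sigma,\qquad\operatorname{tr}\Sigma=D.$$

*Moreover $\operatorname{tr}\Sigma^2\le1$, and for every vector $h$,*

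$$t(\Sigma^{1/2}h)\le|h|,\qquad t^*(\Sigma^{1/2}h)\le|h|. \tag{8}$$

*Proof.* By Eq. (2), $D^2$ is the minimum over $Q$ of

$$\max_{t(x)\le1}|x|_Q^2\ \cdot\max_{t^*(y)\le1}|y|_{Q^{-1}}^2.$$

Choose variables in which $Q=I$ is optimal and both maxima equal $D$. Consider the convex hull of the matrices $x\tilde x$ over the maximizers $x$, and that of the matrices $y\tilde y$ over the maximizers $y$. Both are compact and consist of matrices of trace $D$.

If these hulls were disjoint, a symmetric matrix $M$ would separate them strictly. After a multiple of $I$ is subtracted, it would satisfy $x\cdot Mx<0<y\cdot My$ for all maximizers. For small $\epsilon>0$, the matrix $Q=I+\epsilon M$ would then lower both maxima, which is impossible. The hulls therefore have a common point $\Sigma$, and this gives $x$ and $y$.

Taking $x,y$ independent gives $\operatorname{tr}\Sigma^2=\mathbb E(x\cdot y)^2\le1$. If $t^*(v)\le1$, then

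$$(v\cdot\Sigma^{1/2}h)^2\le|h|^2\,v\cdot\Sigma v=|h|^2\,\mathbb E(v\cdot x)^2\le|h|^2.$$

This proves the first part of Eq. (8). The second follows in the same way using $y$. ∎

LEMMA 3. *In the variables of Lemma 2, let $K=Q^{-1}$ be any stiffness and $Z$ any subspace of codimension less than $k$. There are $b,c\in Z$ with*

$$b\cdot c=0,\qquad|b|_Q|c|_K\ge\tfrac12(D-\sqrt k),$$

*which can be written*

$$b=b'+\Sigma^{1/2}h,\quad c=c'+\Sigma^{1/2}h',\qquad t(b'),\,t^*(c')\le1,\quad|h|,|h'|\le\sqrt k. \tag{9}$$

*Proof.* Let $\Pi_0$ be the orthogonal projection onto the range of $\Sigma$. Let $\Pi$ be the orthogonal projection onto the set of vectors $v$ in that range for which $\Sigma^{1/2}v\in Z$. Then $\Pi_0-\Pi$ is a projection of rank at most $k$. Put $\Sigma_Z=\Sigma^{1/2}\Pi\Sigma^{1/2}$. The Schwarz inequality and Lemma 2 give

$$\operatorname{tr}\Sigma_Z=D-\operatorname{tr}\big(\Sigma(\Pi_0-\Pi)\big)\ge D-\sqrt k. \tag{10}$$

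Write $x=\Sigma^{1/2}\xi$ with $\xi$ in the range of $\Sigma$, so that $\mathbb E\,\xi\tilde\xi=\Pi_0$. Put $r=\xi-\Pi\xi$ and $\lambda=(1+|r|^2/k)^{1/2}$. Then

$$\mathbb E\lambda^2\le2,\qquad\mathbb E|\Sigma^{1/2}\Pi\xi|_Q^2=\operatorname{tr}(Q\Sigma_Z).$$

For some outcome, therefore, the vector

$$b=\lambda^{-1}\Sigma^{1/2}\Pi\xi=x/\lambda-\Sigma^{1/2}r/\lambda$$

satisfies $|b|_Q^2\ge\frac12\operatorname{tr}(Q\Sigma_Z)$. It lies in $Z$ and has the form (9).

Repeat the argument with $y$, $K$ and the subspace $Z'=Z\cap b^\perp$, whose codimension is at most $k$. This gives $c\in Z'$ of the form (9) with $|c|_K^2\ge\frac12\operatorname{tr}(K\Sigma_{Z'})$. Since $\Sigma_Z-\Sigma_{Z'}$ is positive semidefinite,

$$4|b|_Q^2|c|_K^2\ge\operatorname{tr}(Q\Sigma_{Z'})\operatorname{tr}(Q^{-1}\Sigma_{Z'})\ge(\operatorname{tr}\Sigma_{Z'})^2,$$

the last step being the Schwarz inequality. Eq. (10) for $Z'$ completes the proof. ∎

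THEOREM 1. *For every norm $t$ and every $T\ge1$,*

$$\frac{D}{80(T+1)^2}\le\rho(t,T)\le1+\frac{2D}{T}. \tag{11}$$

*The upper bound is achieved with the load $P$ and one stiffness matrix, which depends only on $t$.*

*Proof.* Since $\rho\ge1$, it may be assumed for the lower bound that $D\ge80(T+1)^2$. Then $\sqrt k\le D/8$. Also $n\ge D^2\ge k$, because $\operatorname{tr}\Sigma=D$ and $\operatorname{tr}\Sigma^2\le1$.

Apply Lemma 1 with $\gamma=(D-\sqrt k)/2$, taking $(b_j,y_j)$ to be the pair $(b,c)$ of Lemma 3. Let $h_j,h_j'$ be the corresponding vectors in Eq. (9). The signs of $b_j$ and $y_j$ may be changed independently. Choose them so that

$$h_j\cdot\sum_{i<j}h_i\le0,\qquad h_j'\cdot\sum_{i<j}h_i'\le0.$$

Then $|\sum_jh_j|^2$ and $|\sum_jh_j'|^2$ are at most $k(T+1)\le10(T+1)^2$. By Eqs. (8) and (9), both $t(\sum_jb_j)$ and $t^*(\sum_jy_j)$ are at most $(1+\sqrt{10})(T+1)$. Since $4(1+\sqrt{10})^2<70$, Eq. (5) gives

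$$\rho(t,T)\ge\frac{D-\sqrt k}{70(T+1)^2}\ge\frac{D}{80(T+1)^2}.$$

For the upper bound, choose variables in which $|z|\le t(z)\le D|z|$. The analysis $K=I$, $e=-z$, $P'=P$ returns the feasible point $\pi(z)$ nearest to $z$. The design $\pi(0)$ has weight at most $Dw$, which settles $T=1$. For $T\ge2$ put

$$\psi(z)=t(z)^2+\lambda|z-\pi(z)|^2,\qquad\lambda=DT/2.$$

The second term is convex. Its gradient $2\lambda(z-\pi(z))$ costs one analysis and has Lipschitz constant $2\lambda$. A minimizer $z^*$ satisfies $|z^*|^2\le\psi(z^*)\le w^2$.

The following result of Beck and Teboulle [12, Theorem 4.4] now applies. Let $\psi$ be the sum of a known continuous convex function and a convex function with an $L$-Lipschitz gradient, and let $z^*$ minimize $\psi$. Their accelerated proximal method, started at 0, produces after $j\ge1$ gradient evaluations a point $z$ with

$$\psi(z)\le\psi(z^*)+2L|z^*|^2/(j+1)^2.$$

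With $j=T-1$ this gives $\psi(z)\le(1+2D/T)w^2$. The last analysis produces the design $\pi(z)$, and

$$t(\pi(z))\le t(z)+D|z-\pi(z)|\le(1+D^2/\lambda)^{1/2}\psi(z)^{1/2}\le(1+2D/T)w.\qquad∎$$

**The two extreme cases.** It will now be shown that neither side of Eq. (11) can be improved beyond a constant factor, apart from the trivial bound $\rho\ge1$. The first example may be assembled from members with any given norm.

THEOREM 2. *Let $t_0$ be a norm on $\mathbb R^d$ with distance $D$, let $r\ge d(D+1)(10D+3)$, and put*

$$t(F)=\Big(\sum_{i=1}^rt_0(F_i)^2\Big)^{1/2}.$$

*Then $D(t)=D$, and $\rho(t,T)\ge(D-1)/(4(T+1))$ for every $T\ge1$.*

*Proof.* Summing the squares in Eq. (2) over the members gives $D(t)\le D$, and restricting to one member gives the reverse inequality. It may be assumed that $D>1$ and $T\le D$. Set aside $T+1$ disjoint groups of $dk$ members.

In round $j$ choose a Euclidean unit vector $u\in\mathbb R^r$, supported on the $j$th group, such that

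$$u\otimes x=(u_1x,\dots,u_rx)\in Z_j\quad\text{for all }x\in\mathbb R^d.$$

This is possible because it imposes at most $d(k-1)$ linear conditions on $dk$ unknowns. Note that $t(u\otimes x)=t_0(x)$ and $t^*(u\otimes y)=t_0^*(y)$.

On the ellipsoid $|u\otimes x|_{Q_j}=1$, let $t_0$ take its minimum $\mu$ at $b$ and its maximum at $a$. Then $t_0(a)\ge D\mu$, and for every real $\theta$,

$$t_0(a-\theta b)\ge\mu\max\{D-|\theta|,\ |\theta|-1\}\ge\mu(D-1)/2.$$

The Hahn–Banach theorem gives $y$ with $t_0^*(y)=1$, $y\cdot b=0$ and $y\cdot a\ge\mu(D-1)/2$. Put $b_j=u\otimes b/\mu$ and $y_j=u\otimes y$. Since $|b_j|_{Q_j}=1/\mu$ and $|y_j|_{K_j}\ge y\cdot a$, Eq. (4) holds with $\gamma=(D-1)/2$.

The groups are disjoint, so $t(\sum_jb_j)=t^*(\sum_jy_j)=\sqrt{T+1}$. Lemma 1 gives the result. ∎

Every $D\ge1$ occurs in Theorem 2, since the distance of the $\ell_p$ norm on $\mathbb R^d$ is $d^{|1/2-1/p|}$.

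For the second example let $R\ge16$ be a power of two. Divide $F$ into $R^4$ blocks $F_i$, each of dimension $R^2$, so that $n=R^6$. Let $(h_{li})$ be an orthogonal $R^4\times R^4$ matrix with entries $\pm R^{-2}$, that is, a normalized Hadamard matrix. Define the orthogonal transformation $\hat F_l=\sum_ih_{li}F_i$. Let $t_1$ be the norm whose dual is

$$t_1^*(y)=\big(|y|^2+R^2\max_i|y_i|^2\big)^{1/2},$$

and put

$$t(F)=\big(t_1(F)^2+R^2\max_l|\hat F_l|^2\big)^{1/2}. \tag{12}$$

This norm departs from the Euclidean one by a factor of about $R$ in each of two ways. Forces concentrated in one block of $F$ are cheap, and those concentrated in one block of $\hat F$ are expensive. The two factors multiply in $D$, but a redesign rule can correct both at the same time.

THEOREM 3. *The norm (12) has $R^2/\sqrt2\le D\le R^2+1$, and the following hold.*

*a) For every $T\ge1$ there is a procedure with $T$ analyses, all with $e=0$ and $P'=P$, which has guarantee $(1.3+8R/T)^2$. In particular $80R\le96\sqrt D$ analyses give guarantee 2.*

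*b) Suppose that a procedure with guarantee 2 uses, in each run, at most $T$ analyses and at most $s\ge1$ distinct stiffness matrices, which may be chosen adaptively. Then*

$$(s+1)(T+1)\ge R^2/23.$$

*Proof.* For any probability vector $p$ one has $\sum_i(1+R^2p_i)|y_i|^2\le t_1^*(y)^2$. By duality,

$$t_1(F)^2\le\sum_i\frac{|F_i|^2}{1+R^2p_i}. \tag{13}$$

Eqs. (12) and (13) give

$$\begin{aligned}t(F)&\le\sqrt2\,|F|/R&&\text{if $F$ has one nonzero block},\\ t^*(y)&\le|y|/R&&\text{if $\hat y$ has one nonzero block}.\end{aligned} \tag{14}$$

If $Q$ satisfies Eq. (2), summing over an orthonormal basis of each kind gives $\operatorname{tr}Q\le2n/R^2$ and $\operatorname{tr}Q^{-1}\le nD^2/R^2$. The product of these traces is at least $n^2$, so $D\ge R^2/\sqrt2$. The bound $D\le R^2+1$ follows from

$$(1+R^2)^{-1/2}|F|\le t(F)\le(1+R^2)^{1/2}|F|.$$

*Part a).* The redesign rule is of multiplicative-weights type [2, 13]. It uses a long step, in the spirit of [3], to avoid a logarithmic factor.

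Keep two probability vectors $p,q$, initially uniform. At each step analyze the structure with $K=Q^{-1}$, where

$$|F|_Q^2=\sum_i\frac{|F_i|^2}{1+R^2p_i}+R^2\sum_lq_l|\hat F_l|^2.$$

From the resulting force $F\ne0$ compute

$$E=|F|_Q^2,\qquad x=F/\sqrt E,\qquad u_i=\frac{x_i}{1+R^2p_i},\qquad\tau_i=R|u_i|,\qquad\sigma_l=R|\hat x_l|.$$

With $\eta=\log(2R)/(2R)$, multiply $p_i$ by $\exp(\eta\tau_i)$ and $q_l$ by $\exp(\eta\sigma_l)$, and normalize both vectors. Let $\langle\cdot\rangle$ denote the average over the $T$ steps. The final design is

$$\bar F=\langle x\rangle/\langle E^{-1/2}\rangle.$$

It is a convex combination of the computed forces and is therefore feasible.

At each step put

$$A=|u|,\qquad B=\Big(\sum_ip_i\tau_i^2\Big)^{1/2},\qquad C=\Big(\sum_lq_l\sigma_l^2\Big)^{1/2}.$$

Then $A^2+B^2=\sum_i|x_i|^2/(1+R^2p_i)$ and $A^2+B^2+C^2=1$. In particular $\tau_i\le R$. By the Schwarz inequality,

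$$\sigma_l\le R^{-1}\sum_i|x_i|\le R^{-1}\Big(\sum_i(1+R^2p_i)\Big)^{1/2}\le2R.$$

For $0\le z\le2R$ the exponential series gives

$$\exp(\eta z)\le1+\eta z+\Big(\frac z{2R}\Big)^2\exp(2R\eta)=1+\eta z+\frac{z^2}{2R}.$$

The normalizing factor for $q$ is consequently at most $\exp(\eta C+1/(2R))$. The product of these factors over all steps equals $R^{-4}\sum_l\exp(\eta T\langle\sigma_l\rangle)$. Hence, for every $l$,

$$\langle\sigma_l\rangle\le\langle C\rangle+\frac1{\log(2R)}+\frac{4\log R}{\eta T}.$$

The same argument applies to $p$. With $\epsilon=0.3+8R/T$ it follows that

$$\max_l\langle\sigma_l\rangle\le\langle C\rangle+\epsilon,\qquad\max_i\langle\tau_i\rangle\le\langle B\rangle+\epsilon. \tag{15}$$

Eqs. (13) and (15) and the triangle inequality now give

$$t(\langle x\rangle)\le\Big(\big\langle\sqrt{A^2+B^2}\big\rangle^2+(\langle C\rangle+\epsilon)^2\Big)^{1/2}\le1+\epsilon. \tag{16}$$

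Next let $G$ be an optimal design. At each step, virtual work gives $QF\cdot G=\delta\cdot P=E$. Therefore

$$\sqrt E=Qx\cdot G=u\cdot G+R^2\sum_lq_l\,\hat x_l\cdot\hat G_l\le u\cdot G+CR\max_l|\hat G_l|.$$

Averaging and using Eq. (15) again,

$$\begin{aligned}\langle\sqrt E\rangle&\le t_1^*(\langle u\rangle)\,t_1(G)+\langle C\rangle R\max_l|\hat G_l|\\&\le\big(\langle A\rangle^2+(\langle B\rangle+\epsilon)^2+\langle C\rangle^2\big)^{1/2}\,t(G)\le(1+\epsilon)w.\end{aligned}$$

Since $1/\langle E^{-1/2}\rangle\le\langle\sqrt E\rangle$, Eq. (16) yields $t(\bar F)\le(1+\epsilon)^2w$.

*Part b).* Suppose that $(s+1)(T+1)<R^2/23$. Then $T+1<R^2/46$, so that $k<R^2/4$. The procedure may be assumed to make exactly $T$ analyses, by repeating one if necessary.

For any stiffness $K$, let $\mu$ be a median eigenvalue of $Q=K^{-1}$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $Q$ for the eigenvalues $\ge\mu$ and $\le\mu$. Each has rank at least $n/2$, and

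$$|b|_Q^2\ge\mu\,b\cdot\Pi_+b,\qquad|y|_K^2\ge\mu^{-1}y\cdot\Pi_-y.$$

The trace of $\Pi_+$ on some block of $F$ is at least $R^2/2$. The same is true of $\Pi_-$ on some block of $\hat F$. Fix such a pair of blocks for each $K$.

On a subspace of the first block with codimension at most $k$ in that block, the trace of $\Pi_+$ is still at least $R^2/4$. Such a subspace therefore contains a unit vector $b$ with $b\cdot\Pi_+b\ge1/4$. In round $j$ choose $b_j$ in this way, within $Z_j$ and the first block belonging to $K_j$. Choose a unit vector $y_j$ similarly, within $Z_j\cap b_j^\perp$ and the second block. Eq. (4) then holds with $\gamma=1/4$.

By Lemma 1, the $b_j$ are orthonormal, and so are the $y_j$. Together with $K_0$, at most $s+1$ matrices occur. If they occur $T_0,\dots,T_s$ times, Eq. (14) gives

$$t\Big(\sum_jb_j\Big)\,t^*\Big(\sum_jy_j\Big)\le\frac{\sqrt2}{R^2}\Big(\sum_{i=0}^s\sqrt{T_i}\Big)^2\le\frac{\sqrt2\,(s+1)(T+1)}{R^2}.$$

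By Eq. (5) the guarantee exceeds $23/(8\sqrt2)>2$, a contradiction. ∎

COROLLARY. *Let $S(t)$ be the least number of analyses with which a procedure achieves guarantee 2. Let $S_1(t)$ be the least number when one stiffness matrix must be used throughout. For every norm,*

$$S(t)\le S_1(t)\le320\,(S(t)+1)^2+1,$$

*and the exponent 2 cannot be lowered, whatever the constant.*

*Proof.* Theorem 1 gives $D\le160(S+1)^2$ and $S_1\le2D+1$. For the norm (12), Theorem 3 gives $S\le80R$ and $S_1\ge R^2/46-1$. ∎

**Some practical considerations.** The lower bounds are not caused by a lack of smoothness. Any norm lies within an arbitrarily small relative error of one whose square has a positive definite Hessian away from the origin, as is assumed in [1]. Such a replacement changes $D$ and all guarantees by a factor arbitrarily close to 1. The symmetry of $t$, on the other hand, is needed in Theorem 1. For $n=1$, an unsymmetric $t$ can have an arbitrarily large ratio in Eq. (2), although one analysis solves the problem.

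The matrices $N$ of Lemma 1 have orthonormal columns in the variables used there. A product with $N$ or $\tilde N$ is then a special case of Eq. (3) with $K=I$. The lower bounds on the number of analyses in Theorems 1 and 2 therefore remain valid when such products are allowed and counted. These matrices may be dense, however, and no claim is made for structures of a prescribed geometry, for methods which read the entries of $N$ freely, or for randomized procedures.

Within these limits, the distance from the case of constant $H$ determines the number of analyses to within a square, and no better estimate in terms of that distance alone is possible. In particular, a family of norms can be handled to a fixed factor with a bounded number of analyses if and only if its members lie within a bounded distance of norms with constant $H$.
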